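# Attention as a Nonlinear Filter: A Sharp Law for Depth, Size and Head Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a decoder-only softmax transformer can predict a hidden Markov model (HMM). The setting is that of the Wonham filter, where each token is weakly informative and the hidden state changes slowly. Every model has a critical depth $L^*$, computed from its estimation Lie algebra. With $L^*$ layers, a transformer of polylogarithmic size has cross-entropy regret polynomially small in the context length $T$. With $3\le L<L^*$ layers, size $\Lambda$ and head dimension $k\ge2$, the least regret is

$$\Lambda^{-\Theta(kL2^L)}$$

for all sizes between $(\log T)^4$ and a small power of $T$. The lower bound is unconditional and allows arbitrary positional encodings. The critical depth is infinite for every irreducible chain with informative observations, even with two states. Once the head dimension reaches order $\log T$, two layers give polynomially small regret, and the latent process need not be Markov. The positions of the context then act as the particles of a Monte Carlo filter.

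**Keywords:** Nonlinear filter, transformer, hidden Markov model, estimation algebra, lower bounds.

## 1. Introduction

Consider a random string $Z_1,\dots,Z_T$ over the vocabulary $\mathbb O=\{0,1,\dots,m\}$, and its next-token law

$$p_t(z)=\mathsf P(Z_{t+1}=z\mid Z_1,\dots,Z_t),\qquad z\in\mathbb O.$$

When the string comes from an HMM, there are two ways to organize the computation of $p_t$:

1. A recursion in time. The forward algorithm is exact and takes $T$ sequential steps.
2. A stack of layers, each of which forms weighted sums over the past at all times at once. The Wiener filter has one such layer, and a transformer has several.

Chang and Mehta (2025) proposed to derive architectures of the second kind from the filtering problem itself. Their dual filter has the input and output format of a transformer, but each of its layers runs a recursion with data-dependent matrices. This leaves open what attention itself can achieve. They also ask what positional encoding contributes, and what happens for non-Markovian data. The objective here is to answer these questions in the diffusive scaling of the model.

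### 1.1 Math preliminaries: The model and its filter

The state space is $\mathbb S=\{1,\dots,d\}$. Measures are row vectors and functions are column vectors. Let $e:\mathbb O\to\mathbb R^m$ list the vertices of a regular simplex, scaled to have mean zero and identity covariance under the uniform law.

A model is a triple $(\mu,Q,h)$, where $\mu$ is a prior, $Q$ is a rate matrix and $h:\mathbb S\to\mathbb R^m$. For context length $T$, the chain $X$ starts from $\mu$ and has transition matrix $A$. The token $Z_{t+1}$ is drawn from $C(X_t,\cdot)$, where

$$A=e^{Q/T},\qquad C(x,z)\propto\exp\big(h(x)^\top e(z)/\sqrt T\big).\tag{1}$$

As $T\to\infty$, this becomes the white noise model of Wonham (1965).

Let $\mathsf P_0$ be the law of independent uniform tokens, and put $\Gamma(z)=(m+1)\operatorname{diag}(C(\cdot,z))A$. For a string $\omega$, let $\Gamma(\omega)$ be the ordered product over its tokens, and write $\Gamma_t=\Gamma(Z_1\cdots Z_t)$. The likelihood ratio of the first $t$ tokens with respect to $\mathsf P_0$ is $\mu\Gamma_t\mathbf 1$. The filter is

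$$\pi_t=\frac{\mu\Gamma_t}{\mu\Gamma_t\mathbf 1},\qquad p_t=\pi_tC.$$

**Notation.** Set $H_i=\operatorname{diag}(h_i)$, $H\cdot y=\sum_iy_iH_i$ and $M=Q-\frac12\sum_iH_i^2$. Matrix norms and Lipschitz constants refer to the sup norm. Constants in $O(\cdot)$ may depend on the model, the depth and the head dimension.

### 1.2 Problem statement

**Definition 1.** A *transformer of depth $L$, size $\Lambda$ and head dimension $k$* computes vectors $\sigma_t^0,\dots,\sigma_t^L$ of dimension at most $\Lambda$. The embedding $\sigma_t^0$ is an arbitrary function of $(t,Z_t)$. Layer $\ell$ has at most $\Lambda$ heads, each of the form

$$o_t=\frac{\sum_{s\le t}\exp\big(q_t^\top\kappa_s-a(t-s)\big)\,v_s}{\sum_{s\le t}\exp\big(q_t^\top\kappa_s-a(t-s)\big)}.\tag{2}$$

The slope $a\ge0$ is a parameter of the head. The query and key $q_t,\kappa_t\in[-\Lambda,\Lambda]^k$, and the value $v_t\in[-2^\Lambda,2^\Lambda]^\Lambda$, are functions of $\sigma_t^{\ell-1}$. The vector $\sigma_t^\ell$ is a function of $\sigma_t^{\ell-1}$ and the head outputs at $t$. All these functions are $2^\Lambda$-Lipschitz and may depend arbitrarily on $t$. The prediction $\hat p_t$ is the softmax of the first $m+1$ coordinates of $\sigma_t^L$, and $\hat p_0$ is a free constant.

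The definition covers learned, sinusoidal and rotary encodings, and the linear biases of Press et al. (2022). It also covers ReLU and GELU networks, and layer normalization with a positive stabilizer. Depth counts attention layers.

The *regret* is the excess cross-entropy over the context:

$$\operatorname{Reg}=\sum_{t=0}^{T-1}\mathsf E\,\mathrm{KL}(p_t\,\|\,\hat p_t).$$

The problem is to determine $\mathcal R_T(L,k,\Lambda)$, the infimum of the regret over all transformers with these parameters.

### 1.3 Contributions of this paper

1. A critical depth $L^*$ is defined by a linear algebra test, and the models with $L^*<\infty$ are classified (Prop. 1).
2. Matching upper and lower bounds are proved for the exponent of the regret below the critical depth (Thm. 1). They show that head dimension multiplies the exponent.
3. Two layers with logarithmic head dimension are shown to implement a particle filter, with no Markov assumption and no dependence on $d$ (Thm. 2). The law of the latent process enters only through the positional encoding.

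### 1.4 Relevant literature

Hu et al. (2024) show that depth $O(\log T)$ suffices for HMMs, and report experiments in which shallow transformers fail. Sharan et al. (2018) show that short windows predict well on average. The known depth obstruction for automata rests on non-solvable finite groups and assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Liu et al., 2023). Chen et al. (2024) prove unconditional bounds for composing large function tables. Their argument is a communication bottleneck, whereas a filter has only $d$ numbers to communicate.

The closest works relate depth to derived series. Shakerinava et al. (2026) characterize the finite groups that diagonal state-space models can track at finite precision. Heo et al. (2026) show that $L$ smooth abelian layers generate a Lie algebra of derived length at most $L$. They also obtain a local error upper bound of order $\epsilon^{2^L}$, and an error lower bound for one layer. The link between layers and derived series is taken from this line of work. The new results here are the matching bounds at every depth for softmax attention under the law of the data, and the role of head dimension.

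The estimation algebra is due to Brockett and Clark (1980) and Mitter (1979). Other borrowed tools are credited where they are used.

### 1.5 Outline of the remainder of this paper

Sec. 2 states the main theorem. Secs. 3 and 4 present its lower and upper bounds. Sec. 5 treats large heads and non-Markovian models, and Sec. 6 concludes. The proofs are in the appendices.

## 2. Main result: Formula for the regret

### 2.1 Preliminaries: The critical depth

Let $\mathfrak g$ be the Lie algebra generated by $M,H_1,\dots,H_m$. Let $\mathfrak i_0$ be the ideal generated by the $H_i$, and set $\mathfrak i_{\ell+1}=[\mathfrak i_\ell,\mathfrak i_\ell]$. Each $\mathfrak i_\ell$ is an ideal of $\mathfrak g$.

Let $\mathcal O$ be the smallest space of functions that contains $\mathbf 1$ and is invariant under $Q$ and the $H_i$. This is the observable space of van Handel (2009). It is also the controllable space of the dual system of Kim and Mehta (2024).

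**Definition 2.** The *critical depth* $L^*$ is the least $L\ge1$ such that

$$\mu Kf=(\mu K\mathbf 1)(\mu f)\qquad\text{for all }K\in\mathfrak i_L,\ f\in\mathcal O.\tag{3}$$

If there is no such $L$, then $L^*=\infty$.

**Proposition 1.** *Suppose every state is reachable from the support of $\mu$. If $h$ is nonconstant on some communicating class, then $L^*=\infty$. Otherwise $L^*\le1+\lceil\log_2d\rceil$, and this value is attained for every $d$.*

*Proof.* See Appendix A.2. ∎

**Example 1 ($d=2$, $m=1$).** Let $\mu$ be uniform and $h=(1,-1)^\top$. If the state never changes, then $L^*=1$. If it can change in one direction only, as in change detection, then $L^*=2$. If it can change in both directions, then every $\mathfrak i_\ell$ equals $\mathfrak{sl}_2(\mathbb R)$ and $L^*=\infty$.

### 2.2 The regret law

**Theorem 1.** *For every model there are constants $c_0,c_1,c_2>0$ with the following property. Fix $L\ge1$ and $k\ge2$. For all sufficiently large $T$, and all integers $\Lambda$ with*

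$$(\log T)^4\le\Lambda\le T^{c_0/(kL2^L)},\tag{4}$$

*the following statements hold.*

1. *If $L<L^*$, then $\mathcal R_T(L,k,\Lambda)\ge\Lambda^{-c_2kL2^L}$.*
2. *If $L\ge3$, then $\mathcal R_T(L,k,\Lambda)\le\Lambda^{-c_1kL2^L}$.*
3. *If $L\ge L^*$, then $\mathcal R_T(L,k,\Lambda)\le T^{-3/4}$.*

*Proof.* Part 1 follows from Props. 2 and 3, because $2T2^{-\Lambda}$ is smaller than any fixed negative power of $\Lambda$. Parts 2 and 3 follow from Prop. 4. ∎

**Remark 1 (The threshold).** At polylogarithmic size, the regret is at least $(\log T)^{-O(1)}$ below the critical depth, and at most $T^{-3/4}$ at that depth. For the switching chain of Example 1, the law $\Lambda^{-\Theta(kL2^L)}$ holds at every depth $L\ge3$.

## 3. Lower bound: Cascades of running sums

The nonlinear predictor of Chang and Mehta is a running sum whose terms depend on the past. The following class stacks such sums and restricts only their memory.

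**Definition 3.** A *cascade of depth $L$ and memory $B$* has states $S_t^\ell$ in finite abelian groups $\mathbb A_\ell$, with $\log|\mathbb A_\ell|\le B$. They evolve by

$$S_t^\ell=\alpha_t^\ell S_{t-1}^\ell+U_t^\ell(S_t^1,\dots,S_t^{\ell-1},Z_t),\qquad S_0^\ell=0.\tag{5}$$

The $\alpha_t^\ell$ are deterministic endomorphisms, and the $U_t^\ell$ are arbitrary maps. The prediction $\hat p_t$ is an arbitrary function of $(t,S_t^1,\dots,S_t^L)$.

Linear attention with fixed-point accumulators is an example. Softmax attention is reduced to a cascade by expanding the exponential, as in Alman and Song (2023).

**Proposition 2.** *Fix $L$ and $k$. Let $T$ be large and $\Lambda\ge(\log T)^4$. For every transformer there is a cascade of the same depth, with memory $\Lambda^{3k+7}$, whose regret differs by at most $2T2^{-\Lambda}$.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *There are $c,c'>0$, depending only on the model, with the following property. Fix $L<L^*$. For large $T$ and $\log T\le B\le T^{c/L}$, every cascade of depth $L$ and memory $B$ has regret at least $B^{-c'L2^L}$.*

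*Proof.* See Appendix C. ∎

**Remark 2 (Idea of the proof).** Suppose two perturbations of the filter can each be hidden from the first $\ell-1$ layers. Layer $\ell$ may record both. It records them in an abelian group, however, so it loses their commutator. An entropy argument realizes this commutator on typical strings, although tokens have no inverses and (5) varies with time.

## 4. Upper bound: A layered filtering algorithm

### 4.1 The first layer

Put $\gamma(z)=e^{H\cdot e(z)/\sqrt T}e^{M/T}$. Expanding the normalization in (1) gives $\Gamma(z)=\gamma(z)+O(T^{-3/2})$. Define $\gamma(\omega)$ and $\gamma_t$ as ordered products.

For a bounded path $y$ in $\mathbb R^m$, define

$$\Phi_\tau[y]=G(\tau)\,e^{\tau M}e^{H\cdot y(\tau)},\qquad \dot G=GW,\quad G(0)=I,\tag{6}$$

where

$$W(\tau)=e^{\tau M}\big(e^{H\cdot y(\tau)}Me^{-H\cdot y(\tau)}-M\big)e^{-\tau M}.$$

This is the pathwise form of the filter due to Clark (1978). Since the $H_i$ commute,

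$$\gamma_t=\Phi_{t/T}[y]\qquad\text{for the walk }\ y(\tau)=T^{-1/2}\sum_{s\le\lceil\tau T\rceil}e(Z_s).$$

Moreover $W(\tau)\in\mathfrak i_1$ (Appendix A.2). The first layer computes $y$, and hence $W$. The remaining layers solve $\dot G=GW$.

### 4.2 The remaining layers

Set $b=\lfloor\Lambda^{1/3}\rfloor$ and $N=b^{k-1}$. For $1\le\ell\le L$, cut the context into consecutive *level-$\ell$ blocks* of

$$n_\ell=N^\ell\lceil T/(bN^L)\rceil$$

tokens. There are at most $b$ blocks of level $L$, called *segments*. Formula (6) is applied separately on each segment, with the clock and the walk restarted.

Layer $\ell$ holds an approximate solution $g_\ell$ and its defect $\xi_\ell$. On each level-$\ell$ block they satisfy

$$\dot g_\ell=g_\ell W-\xi_\ell g_\ell,\qquad g_\ell=I\text{ at the start of the block}.\tag{7}$$

Begin with $g_1=I$ and $\xi_1=W$. Let $P_\ell$ be the ordered product of the terminal values of $g_\ell$ over the completed level-$\ell$ blocks inside the current level-$(\ell+1)$ block. The layer transformation is

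$$\begin{aligned}
\Xi_\ell&=P_\ell\,\xi_\ell\,P_\ell^{-1},&\qquad V_\ell&=P_\ell\,(g_\ell W-\xi_\ell g_\ell),\\
F&=\textstyle\int\Xi_\ell\,d\tau,& R&=I+\textstyle\int V_\ell\,d\tau,\\
g_{\ell+1}&=e^FR,& \xi_{\ell+1}&=\psi(\operatorname{ad}F)\,\Xi_\ell.
\end{aligned}\tag{8}$$

Here $\psi(x)=e^x-(e^x-1)/x$, and the integrals start at the beginning of the current level-$(\ell+1)$ block.

Without the blocks, (8) is the expansion of Fer (1958), which squares the defect at every step. With them, each layer also merges $N$ blocks. The first defect can then be made as small as $N^{-(L-2)}$, and it is squared $L-2$ times. This gives the exponent $kL2^L$.

One difficulty remains. A head of dimension $k$ can select any one of $N$ blocks, but a position has too few heads to read all the factors of $P_\ell$. Each position therefore reads a small random subset, fixed in its positional encoding, and forms an unbiased estimate. The next attention layer averages out the sampling error.

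**Proposition 4.** *Fix $L\ge1$ and $k\ge2$, and assume (4) with $c_0$ small. For $L\ge3$ there is a transformer with regret*

$$O\big(N^{-(L-2)2^{L-1}}+T^{-4/5}\big).$$

*For $L\ge L^*$ there is one with regret $O(T^{-4/5})$.*

*Proof.* See Appendix D. ∎

## 5. Large heads: Positions as particles

Let $h_0,\dots,h_T$ now be an arbitrary random process in $\mathbb R^m$, with $|h_t|\le\bar h$. Given this process, the tokens are independent, and $Z_{t+1}$ has law proportional to $\exp(h_t^\top e(z)/\sqrt T)$. The HMM is the case $h_t=h(X_t)$.

**Theorem 2.** *Let $1\le r\le T$. Suppose the process changes value more than $r$ times with probability at most $T^{-2}$. Then there is a transformer of depth $2$, head dimension $\lceil\log_2T\rceil+1$ and size $O(r\log T)$ whose regret is $O(\sqrt{r/T})$. The constants depend only on $m$ and $\bar h$. The law of the process enters only through the positional encoding.*

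*Proof.* See Appendix E. ∎

**Remark 3 (The transition matrix).** Chang and Mehta observe that a transformer has no counterpart of $A$. In Theorem 2 the positional encoding takes its place. Each position stores one sample path of the latent process. The first layer computes the log-likelihood of that path. The second uses it as an attention score, so that the softmax performs importance sampling.

**Remark 4 (Softmax versus linear attention).** For an HMM and large $T$, one may take $r=\lceil\log T\rceil$. On the switching chain of Example 1, two softmax layers of polylogarithmic size therefore have regret $O(\sqrt{\log T/T})$. By Prop. 3, every cascade of fixed depth and polylogarithmic memory has regret at least $(\log T)^{-O(1)}$. This separation holds even though the exact filter is a recursion in one real variable.

## 6. Discussion and directions for future work

Theorem 1 determines the exponent of the regret up to a factor that depends only on the model. It concerns the scaling (1), with $L$ and $k$ fixed as $T$ grows. The constructions use matrix products, inverses and exponentials as tokenwise maps.

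**1. Analysis.** The exact constant in the exponent is open. So is the best regret for head dimension of order $\log T$, where the lower bound gives no information.

**2. Learning.** Both constructions use a separate encoding at each position, drawn at random. It is not known whether training finds such encodings.

## Appendix A. Preliminary results

### A.1 Basic estimates

Let $K_1,\dots,K_n$ be independent random matrices, and let $p\ge2$. Suppose $\|\mathsf EK_j-I\|=O(\delta)$, $\|K_j-I\|_{L^p}=O(\sqrt\delta)$ and $n\delta=O(1)$. The Burkholder and Gronwall inequalities give

$$\Big\|\max_{j\le n}\|K_1\cdots K_j-I\|\Big\|_{L^p}=O(\sqrt{n\delta}).\tag{9}$$

The same holds for products in reverse order. Under $\mathsf P_0$, this applies with $\delta=1/T$ to $\Gamma_t^{\pm1}$ and $\gamma_t^{\pm1}$. If $D$ bounds the norms of these four products up to time $t$, then telescoping gives

$$\|\Gamma_t-\gamma_t\|=O(D^3T^{-1/2}).\tag{10}$$

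Next, $(m+1)p_t(z)=1+\pi_t(h)^\top e(z)/\sqrt T+O(1/T)$. Suppose a predictor has logits $\hat h_t^\top e(z)/\sqrt T$, with $\hat h_t$ bounded. Bounding relative entropy by $\chi^2$ gives

$$\operatorname{Reg}=O\Big(\frac1T\sum_t\mathsf E|\hat h_t-\pi_t(h)|^2+\frac1T\Big).\tag{11}$$

Finally, $\Phi$ in (6) is locally Lipschitz in $y$ for the sup norm. When $y$ is a standard Brownian motion $w$, it solves

$$d\Phi=\Phi\Big(M\,d\tau+\sum_iH_i\circ dw^i\Big)=\Phi\Big(Q\,d\tau+\sum_iH_i\,dw^i\Big).\tag{12}$$

### A.2 Proof of Prop. 1

For $u\ne0$, let $Q_u$ keep the entries $Q(x,x')$ with $h(x)-h(x')=u$, and set the others to zero. It is a joint eigencomponent of $M$ for the maps $\operatorname{ad}H_i$. It is therefore obtained from $M$ by a polynomial in these maps without constant term, so $Q_u\in\mathfrak i_0$. Since $[H_i,Q_u]=u_iQ_u$, in fact $Q_u\in\mathfrak i_1$. The identity

$$e^{H\cdot y}Me^{-H\cdot y}-M=\sum_{u\neq0}(e^{u^\top y}-1)Q_u$$

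now shows that $W(\tau)\in\mathfrak i_1$.

Suppose (3) holds for some $L\ge1$. Let $\mathfrak g$ act on row vectors modulo $\mathcal O^\perp$. The class of $\mu$ is a common eigenvector of $\mathfrak i_L$, so it is killed by $\mathfrak i_{L+1}$. The vectors killed by this ideal form a $\mathfrak g$-invariant subspace. On that subspace $\mathfrak g$ acts as a solvable algebra, because $[\mathfrak g,\mathfrak g]\subset\mathfrak i_0$. By Lie's theorem, any product of $d$ elements of $[\mathfrak g,\mathfrak g]$ vanishes there. This has two consequences.

First, the eigenvalues in (3) are zero. Thus, for every model,

$$\mu Kf=0\qquad\text{for }K\in\mathfrak i_L,\ f\in\mathcal O,\ L\ge L^*.\tag{13}$$

Second, let $Q'=\sum_{u\ne0}Q_u$. Its conjugates $e^{jM}Q'e^{-jM}$ lie in $[\mathfrak g,\mathfrak g]$, so $\mu(e^MQ')^d\mathbf 1=0$. Both $Q'$ and $e^M$ are nonnegative, and $e^M(x,x')>0$ whenever $x'$ is reachable from $x$. If $h$ is nonconstant on a reachable class, some transition inside that class changes $h$. Repeating this transition makes $\mu(e^MQ')^d\mathbf 1$ positive. Hence $L^*=\infty$ in that case.

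Now suppose $h$ is constant on each class. Order the classes so that $Q$ is block upper triangular. Elements of $\mathfrak i_0$ then have scalar diagonal blocks, and elements of $\mathfrak i_1$ have zero diagonal blocks. Each element of $\mathfrak i_L$ is a sum of products of $2^{L-1}$ elements of $\mathfrak i_1$. It therefore vanishes when $2^{L-1}\ge d$.

For sharpness, take the chain $1\to2\to\dots\to d$, with $\mu=\delta_1$ and $h(x)=2^x$. Then $\mathcal O=\mathbb R^d$, and the $Q_u$ generate all strictly upper triangular matrices. So $\mathfrak i_L$ contains the matrix unit $E_{1d}$ whenever $2^{L-1}\le d-1$, and this matrix violates (3). ∎

## Appendix B. Proof of Prop. 2

Consider one head (2). Its denominator is at least $e^{-k\Lambda^2}$, from the term $s=t$. Make three approximations in the numerator and the denominator.

1. Cut time into epochs of length $\lceil\Lambda^3/a\rceil$, with a single epoch if $a=0$. Keep only the current and previous epochs. Each omitted term has $e^{-a(t-s)}\le e^{-\Lambda^3}$.

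2. Replace $\exp(q_t^\top\kappa_s)$ by its Taylor polynomial of degree $\Lambda^3$. The error is at most $e^{-\Lambda^3}$. An epoch that starts at $s_0$ then contributes
$$e^{-a(t-s_0)}\sum_{|\beta|\le\Lambda^3}\frac{q_t^\beta}{\beta!}\ \sum_se^{a(s-s_0)}\kappa_s^\beta\,(1,v_s),$$
where $\beta$ ranges over multi-indices.

3. Round each term of the inner sum to a multiple of $e^{-\Lambda^3}$. The outer coefficients have total absolute value at most $e^{k\Lambda}$.

For large $T$, the resulting error in $o_t$ is at most $e^{-\Lambda^3/2}$.

In units of the rounding grid, each inner sum is an integer of magnitude at most $e^{\Lambda^4}$, which can be stored in a cyclic group. Use two banks of such registers in alternation, and let $\alpha_t^\ell$ clear one bank at the start of each epoch. A layer needs at most $2\Lambda(\Lambda+1)(\Lambda^3+1)^k$ registers. One more register in the first layer stores $Z_t$. The memory is thus at most $\Lambda^{3k+7}$.

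By induction, the approximate $\sigma_t^{\ell-1}$ is a function of $(t,Z_t,S_t^1,\dots,S_t^{\ell-1})$. The updates therefore have the form (5).

An exact layer is $2^{O(\Lambda)}$-Lipschitz in the sup norm over all positions. So the final logits differ by at most $2^{O(\Lambda)}e^{-\Lambda^3/2}\le2^{-\Lambda}$. Each of the $T$ log-losses then changes by at most $2\cdot2^{-\Lambda}$. ∎

## Appendix C. Proof of Prop. 3

### C.1 The commutator lemma

This appendix uses its own blocks. For integers $J\ge100$ and $n_0\ge1$, cut the first $n=n_0J^L$ positions into level-$\ell$ blocks of length $n_0J^\ell$, for $0\le\ell\le L$.

Let $\bar\Gamma$ assign a matrix within $J^{-L-1}$ of $I$ to each string of length $n_0$. Extend it to concatenations by multiplication. All the products that occur then lie in $\mathcal K=\{g:\|g-I\|\le2/J\}$. For $0<\rho\le1/4$, put $\mathcal N=\{g:\|g-I\|\le\rho\}$.

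For $\mathcal U\subset GL_d(\mathbb R)$, call $(\omega,\omega')$ a *$\mathcal U$-pair* if $\bar\Gamma(\omega)^{-1}\bar\Gamma(\omega')\in\mathcal U$.

Call $\mathcal U$ *$\ell$-hidden* if the following holds for every level-$\ell$ block and every value of $(S^1,\dots,S^\ell)$ at its start. There is a coupling of two uniform strings on the block which, with probability at least $7/8$, form a $\mathcal U$-pair and lead to the same $(S^1,\dots,S^\ell)$ at its end. For $\ell=0$ the condition on the states is empty.

**Lemma 1.** *There is a constant $c_d$ with the following property. Suppose $J\ge2^{17}\mathsf H$, where $\mathsf H=B+d^2\log(1/\rho)+c_d$. If $\mathcal U_1$ and $\mathcal U_2$ are $(\ell-1)$-hidden, then the set*

$$\{g^{-1}(g_1g_2g_1^{-1}g_2^{-1})\,g\,\nu\nu'^{-1}:\ g_i\in\mathcal U_i,\ g\in\mathcal K,\ \nu,\nu'\in\mathcal N\}$$

*is $\ell$-hidden.*

Step 3 below derives near invariance from a small entropy increment. This idea comes from random walks on groups (Kaimanovich and Vershik, 1983).

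*Proof.* **Step 1: Rich fibers.** Fix a level-$(\ell-1)$ block and the initial value of the lower states $(S^1,\dots,S^{\ell-1})$. A *fiber* is the set of strings that lead to a given final value. Call a fiber *rich* if every subset with at least three quarters of its strings contains both a $\mathcal U_1$-pair and a $\mathcal U_2$-pair.

Let $p$ be the total probability of the fibers that have such a subset with no $\mathcal U_1$-pair, and choose one such subset in each. If the coupling for $\mathcal U_1$ succeeds inside one of these fibers, then one of its two strings lies outside the chosen subset. This event has probability at most $p/2$. So $p-1/8\le p/2$, and $p\le1/4$. The same holds for $\mathcal U_2$. A uniform string therefore lies in a rich fiber with probability at least $1/2$.

**Step 2: Conditioning.** Split a uniform string on a level-$\ell$ block into its $J$ substrings $\omega_1,\dots,\omega_J$. Step 1 holds for every initial value, so the number of rich fibers visited dominates a $\operatorname{Binomial}(J,1/2)$ variable. This number is at least $J/4$, except with probability $e^{-J/8}\le1/16$.

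Condition on the lower states at all sub-block boundaries, and suppose that at least $J/4$ fibers are rich. The $\omega_j$ are now independent and uniform on their fibers. By (5), the final value of $S^\ell$ is a constant plus $\sum_ju_j(\omega_j)$, for some maps $u_j$ into $\mathbb A_\ell$.

**Step 3: Entropy.** In the group $\mathbb A_\ell\times GL_d(\mathbb R)$, define

$$\chi_j=(u_j(\omega_j),\bar\Gamma(\omega_j)),\qquad Y_{J+1}=(0,\nu),\qquad Y_j=\chi_jY_{j+1}.$$

Here $\nu$ is independent of the strings, and uniform on $\mathcal N$ for Haar measure. Let $\operatorname{Ent}$ denote entropy relative to the product of counting measure and Haar measure. By left invariance, the mutual information is

$$I(\chi_j;Y_j)=\operatorname{Ent}(Y_j)-\operatorname{Ent}(Y_{j+1}).$$

These nonnegative terms sum to at most $B+\log(\operatorname{vol}(\mathcal K\mathcal N)/\operatorname{vol}\mathcal N)\le\mathsf H$. So some index $j$ with a rich fiber has $I(\chi_j;Y_j)\le4\mathsf H/J\le2^{-15}$.

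Write $\operatorname{TV}$ for the total variation distance between laws. By the Pinsker and Markov inequalities, at least three quarters of the strings in this fiber give a value $\chi$ with $\operatorname{TV}(\chi Y_{j+1},Y_j)\le2^{-7}$.

For a group element $\chi$, put $|\chi|=\operatorname{TV}(\chi Y_{j+1},Y_{j+1})$. This function is subadditive and invariant under inversion. Any two of the values just found satisfy $|\chi^{-1}\chi'|\le2^{-6}$. By richness, there are elements $(a_i,g_i)$ with $g_i\in\mathcal U_i$ and $|(a_i,g_i)|\le2^{-6}$, for $i=1,2$.

Since $\mathbb A_\ell$ is abelian, their commutator is $(0,g_*)$, where $g_*=g_1g_2g_1^{-1}g_2^{-1}$. Hence $|(0,g_*)|\le1/16$.

**Step 4: Coupling.** Couple two copies of $(\omega_{j+1},\dots,\omega_J,\nu)$ so that $Y'_{j+1}=(0,g_*)Y_{j+1}$ with probability at least $15/16$. Use the same first $j$ substrings in both copies. On this event all $\ell$ final states agree, and

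$$\bar\Gamma(\omega)^{-1}\bar\Gamma(\omega')=g^{-1}g_*\,g\,\nu\nu'^{-1},\qquad g=\bar\Gamma(\omega_{j+1}\cdots\omega_J).$$

When fewer than $J/4$ fibers are rich, take $\omega'=\omega$. After averaging over the boundary states, both strings are uniform. The total failure probability is at most $1/8$. ∎

### C.2 The initial coupling

A *monomial* is an iterated bracket of $M,H_1,\dots,H_m$ that contains some $H_i$. Its *weight* counts each $H_i$ once and each $M$ twice. Monomials span $\mathfrak i_0$.

Two classical results are used.

- A non-explosive diffusion with smooth coefficients has a density at positive times if the following condition holds: its noise fields, together with their iterated brackets with the noise and drift fields, span every tangent space (Hörmander, 1967).
- A random walk with bounded, centered, i.i.d. steps of identity covariance can be coupled to Brownian motion with error $O(\log n)$ on $[0,n]$, with probability tending to one (Zaitsev, 1998).

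**Lemma 2.** *Let $K$ be a monomial of weight $r$. There is $\theta>0$ with the following property. Suppose $\epsilon=\sqrt{n_0/T}\to0$ and $\epsilon^r\ge T^{-1/8}$. Then, for large $T$, two uniform strings of length $n_0$ can be coupled so that, with probability at least $0.9$,*

$$\Gamma(\omega)^{-1}\Gamma(\omega')=I+\theta\epsilon^rK+O(\epsilon^{r+1}).$$

*Proof.* Let $\Psi_\tau(x)$ be $\Phi_\tau[w]$ with $(M,H_i)$ replaced by $(x^2M,xH_i)$. By (6), it is an entire function of $x$.

Work with matrix polynomials modulo $x^{r+1}$. The elements $x^2M$ and $xH_i$ generate a nilpotent real Lie algebra. Let $\mathfrak n$ be its ideal generated by the $xH_i$. The process $\Theta_\tau=e^{-\tau x^2M}\Psi_\tau$ solves

$$d\Theta=[\Theta,x^2M]\,d\tau+\sum_i\Theta\,xH_i\circ dw^i$$

on the group $\exp\mathfrak n$. The bracket of the drift with the left-invariant field of $K'\in\mathfrak n$ is the left-invariant field of $[x^2M,K']$. So Hörmander's condition holds, and $\Theta_1$ has a density.

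The element $I+\theta x^rK$ belongs to $\exp\mathfrak n$. Translation is continuous in $L^1$, so for a small $\theta>0$ it changes the law of $\Theta_1$ by at most $0.05$ in total variation. There is therefore a coupling $(w,w')$, independent of $T$, such that with probability at least $0.95$,

$$\Psi_1(x)^{-1}\Psi_1'(x)=I+\theta x^rK+O(x^{r+1}),\qquad |x|\le1.$$

The implied constant is random. It is bounded by a deterministic one outside an event of probability $0.01$.

By scaling, $\Psi_1(\epsilon)=\Phi_{\epsilon^2}[\epsilon w(\cdot/\epsilon^2)]$. Attach to $w$ and $w'$ uniform strings whose walks are within $T^{-1/4}$ of the rescaled paths, with probability $1-o(1)$. The Lipschitz property of $\Phi$, with (9) and (10), gives $\Gamma(\omega)=\Psi_1(\epsilon)+O(T^{-1/4})$ with probability $1-o(1)$. The same holds for $\omega'$. Finally, $T^{-1/4}\le\epsilon^{2r}\le\epsilon^{r+1}$. ∎

### C.3 Completion of the proof

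Fix finitely many monomials that span $\mathfrak i_0$, and let $r$ be their largest weight. The space $\mathfrak i_L$ is spanned by full binary brackets of depth $L$ in these monomials. Since $L<L^*$, one such bracket $K$ satisfies

$$v:=\mu K-(\mu K\mathbf 1)\mu\notin\mathcal O^\perp.$$

Its total weight $\bar r$ is at most $r2^L$. Set

$$J=\lceil2^{18}B\rceil,\qquad n_0=\lfloor TJ^{-3L-3}\rfloor,\qquad\epsilon=\sqrt{n_0/T},\qquad\rho=\epsilon^{\bar r+1}.$$

With $c=1/(25r)$ and $T$ large, the hypotheses of both lemmas hold. All $o(1)$ terms below are uniform over cascades.

On strings of length $n_0$, let $\bar\Gamma=\Gamma$ if $\|\Gamma-I\|\le J^{-L-1}$, and let $\bar\Gamma=I$ otherwise. By (9), the probability that any of the $J^L$ blocks is altered is $O(J^{3L+2}\epsilon^2)=O(1/J)$. Lemma 2 thus gives a $0$-hidden set for each leaf of $K$.

If $g_i=I+\delta_i(K_i+o(1))$ with $\delta_i\to0$, then

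$$g_1g_2g_1^{-1}g_2^{-1}-I=(g_1g_2-g_2g_1)g_1^{-1}g_2^{-1}=\delta_1\delta_2\big([K_1,K_2]+o(1)\big).$$

Conjugation by $\mathcal K$ preserves this form. So does multiplication by $\nu\nu'^{-1}=I+o(\epsilon^{\bar r})$.

Apply Lemma 1 at each node of $K$. This gives a constant $\theta>0$ and a coupling of two uniform strings of length $n$. With probability at least $3/4$, neither string has an altered block, both lead to the same state of the cascade, and

$$\Gamma(\omega)^{-1}\Gamma(\omega')=I+\theta\epsilon^{\bar r}(K+o(1)).$$

Call this event *success*. On it $\Gamma(\omega)=I+o(1)$, so the two posteriors satisfy

$$\pi_n'-\pi_n=\theta\epsilon^{\bar r}(v+o(1)).$$

The two true laws of the remaining tokens are at total variation distance $\frac12\mathsf E_0|(\pi_n'-\pi_n)\Gamma_{T-n}\mathbf 1|$, where the expectation is over those tokens. Since $n/T\to0$, Donsker's theorem and (10) give

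$$\liminf\mathsf E_0|v\Gamma_{T-n}\mathbf 1|\ge\mathsf E|v\Phi_1[w]\mathbf 1|.$$

The right side is positive. Otherwise the martingale $v\Phi_\tau\mathbf 1$ would vanish on $[0,1]$. By (12), the space of $f$ with $v\Phi_\tau f\equiv0$ is invariant under $Q$ and the $H_i$. It would then contain $\mathcal O$, and setting $\tau=0$ would give $v\in\mathcal O^\perp$.

On success, the two true laws are therefore at distance at least $\theta'\epsilon^{\bar r}$, for a constant $\theta'>0$. The cascade assigns the same law to both continuations. Let $\Delta(\omega)$ be the total variation distance between the true law and the cascade's law after $\omega$. Then $\Delta(\omega)+\Delta(\omega')\ge\theta'\epsilon^{\bar r}$ on success.

Strings with no altered block have likelihood ratio at least $1/2$. The chain rule and Pinsker's inequality give

$$\operatorname{Reg}\ge2\,\mathsf E\Delta^2\ge\mathsf E_0[\Delta^2;\text{no altered block}]\ge\tfrac3{16}\theta'^2\epsilon^{2\bar r}.$$

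Since $\epsilon^2\ge\frac12J^{-3L-3}$ and $\bar r\le r2^L$, this is at least $B^{-7rL2^L}$ for large $T$. ∎

## Appendix D. Proof of Prop. 4

Let $\mathcal G$ be the event that the restarted walk satisfies $|y|\le1$ on every segment. Hoeffding's maximal inequality gives $\mathsf P_0(\mathcal G^c)\le e^{-\Omega(b)}$. Since $b/\log T\to\infty$, the bound (9) on the likelihood ratio gives $\mathsf P(\mathcal G^c)=O(1/T)$. From now on, work on $\mathcal G$, where $W=O(1)$.

### D.1 The exact recursion

Assume (7) at level $\ell$. The function $P_\ell g_\ell$ is continuous across sub-block boundaries, starts at $I$ and has derivative $V_\ell$. So $R=P_\ell g_\ell$, and $\dot R=RW-\Xi_\ell R$. Together with

$$\frac{d}{d\tau}e^F=\Big(\frac{e^{\operatorname{ad}F}-1}{\operatorname{ad}F}\,\Xi_\ell\Big)e^F,$$

this proves (7) at level $\ell+1$.

The matrices $g_\ell$ and $P_\ell$ lie in the group generated by $\exp\mathfrak g$, which normalizes every $\mathfrak i_\ell$. Since $\psi(0)=0$, induction gives $\xi_\ell\in\mathfrak i_\ell$.

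Put $\delta_\ell=n_\ell/T\le2N^{\ell-L}/b$. The same induction gives

$$g_\ell^{\pm1}=I+O(\delta_\ell),\qquad P_\ell^{\pm1}=I+O(1/b),\qquad\sup\|\xi_{\ell+1}\|=O\big(\delta_{\ell+1}\sup\|\xi_\ell\|^2\big).$$

For $L\ge3$ and large $T$, it follows that $\sup\|\xi_L\|\le\eta:=N^{-(L-2)2^{L-2}}$.

On a segment, $E=Gg_L^{-1}$ solves $\dot E=E\xi_L$. Let $\hat\gamma_t$ be the product over segments of the expressions (6), with $G$ replaced by $g_L$. If segment $j$ starts after time $t_j$, then

$$\hat\gamma_t=\Big(\prod_j\gamma_{t_j}E_j^{-1}\gamma_{t_j}^{-1}\Big)\gamma_t.\tag{14}$$

Let $D$ be the largest norm of $\Gamma_t^{\pm1}$, $\gamma_t^{\pm1}$ and $\hat\gamma_t^{\pm1}$ over $t\le T$. Then $\mathsf E_0[D^p;\mathcal G]=O(1)$ for every $p$. For $\hat\gamma$, this follows from (9) applied to the segment factors with $\delta=1/b$. Here $E_j=I+O(1/b)$, and one sets $E_j=I$ on any segment where the walk leaves the unit ball.

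There are two cases.

- If $L\ge3$, then $E_j=I+O(\eta/b)$, and telescoping gives $\|\hat\gamma_t-\gamma_t\|=O(D^3\eta)$.
- If $L\ge L^*$, the first factor in (14) lies in the connected group of $\mathfrak i_L$. By (13), $\mu\hat\gamma_tf=\mu\gamma_tf$ for all $f\in\mathcal O$. In this case put $\eta=0$.

### D.2 Reading a block with one head

Consider blocks of length $n$, and let $j(s)=\lceil s/n\rceil$. Let $u(j)\in\{0,\dots,b-1\}^{k-1}$ be the base-$b$ digits of $j\bmod N$. Suppose position $t$ is to read block $j^*$, where $j(t)-N<j^*\le j(t)$. Use the slope $a=b^2/(Nn)$, and

$$q_t=b^2\big(u(j^*),\,1\big),\qquad\kappa_s=\Big(4u(j(s)),\ -2|u(j(s))|_2^2+\frac{j(s)-s/n}{N}\Big).$$

All entries have magnitude at most $\Lambda$. Up to a term that depends only on $t$, every position in block $j$ has score

$$b^2\big(j/N-2|u(j)-u(j^*)|_2^2\big).$$

Every other block $j\le j(t)$ scores at least $b^2$ less than block $j^*$. The head therefore averages the values over the part of block $j^*$ up to time $t$. Multiplying by the known number of terms gives their sum, with error $O(T^2e^{-b^2})$ for bounded values.

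### D.3 Sampling the products

The first layer reads $y$ and computes $W$. Layer $\ell+1$ uses estimates of $\Xi_\ell$ and $V_\ell$ as its values. By reading a block, it obtains Riemann sums for $F$ and $R$, and hence the value of $g_{\ell+1}$ on that block.

For $2\le\ell<L$, write $P_\ell=\prod_jg^{(j)}$, a product of fewer than $N$ factors. Draw independent subsets $\mathcal J,\mathcal J'$ of the indices, keeping each index independently with probability $1/N$. Do this independently for each position and level. In (8), replace $P_\ell$ and $P_\ell^{-1}$ by

$$\prod_{j\in\mathcal J}^{\longrightarrow}\Big(I+N\big(g^{(j)}-I\big)\Big)\qquad\text{and}\qquad\prod_{j\in\mathcal J'}^{\longleftarrow}\Big(I+N\big((g^{(j)})^{-1}-I\big)\Big).\tag{15}$$

These are discrete forms of the Poisson estimator (see Beskos et al., 2006). They are unbiased by independence. Each factor is $I+O(1/b)$, so all their moments are $O(1)$. A subset has more than $b$ elements with probability at most $1/b!$. The network ignores oversized subsets, so it needs only $O(b)$ heads.

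Fix a token string in $\mathcal G$. First consider ideal values of $\Xi_\ell$, $V_\ell$ and $\xi_\ell$, computed with (15) but with the exact integrals $F$ and $R$. They are independent across positions and have bounded moments. They are also unbiased, because (8) is affine in each of three independent quantities: the two products in (15), and the estimate of $\xi_\ell$.

Apply the Marcinkiewicz–Zygmund inequality with a high moment, and take a union bound. With probability $1-O(1/T)$, no subset is oversized, and every Riemann sum of ideal values is within $T^{-0.45}$ of its mean. That mean is within $O(1/T)$ of the integral, since the exact integrands are $O(1)$-Lipschitz on each interval $((t-1)/T,t/T]$.

On this event, let $\Delta_\ell$ be the largest error in the network's values of $y$, $F$ and $R$ through layer $\ell$. While $bN\Delta_\ell\le1$, its estimates of $\Xi_\ell$ and $V_\ell$ differ from the ideal ones by $O(bN\Delta_\ell)$. Thus

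$$\Delta_1\le T^{-1},\qquad\Delta_{\ell+1}=O\big(bN\Delta_\ell+T^{-0.45}\big).$$

By (4), with $c_0$ small, $b\Delta_L\le T^{-0.4}$.

### D.4 The output

The last layer reads $y$, $F$ and $R$ on every segment so far, and multiplies the resulting factors. For $L=1$, only $y$ is needed. Call the product $\tilde\gamma_t$. Let $\hat h_t$ be

$$\frac{\mu\tilde\gamma_th}{\max(\mu\tilde\gamma_t\mathbf 1,\,1/T)},$$

with each coordinate clipped to the range of the corresponding coordinate of $h$. The output logits are $\hat h_t^\top e(z)/\sqrt T$.

Put $\varepsilon=\eta+T^{-0.4}$, and suppose $D^4\varepsilon$ is below a small constant. Appendices D.1 and D.3, with (10), give

$$\mu(\tilde\gamma_t-\Gamma_t)f=O(D^3\varepsilon),\qquad f\in\{\mathbf 1,h_1,\dots,h_m\}.$$

Also $1=\mu\Gamma_t\Gamma_t^{-1}\mathbf 1\le D\,\mu\Gamma_t\mathbf 1$. Hence $|\hat h_t-\pi_t(h)|=O(D^4\varepsilon)$. When $D^4\varepsilon$ is not small, this bound holds because of the clipping.

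The likelihood ratio is at most $D$. By (11), the regret averaged over the random subsets is $O(\eta^2+T^{-4/5})$. Fix subsets that attain this bound.

Finally, clip the arguments of the tokenwise maps to bounded neighborhoods of the ranges used above. Each map involves $O(b)$ matrix operations. Its magnitude and Lipschitz constant are then at most $(2N)^{O(b)}T^{O(1)}\le2^\Lambda$, as Definition 1 requires. ∎

## Appendix E. Proof of Thm. 2

The estimator is importance sampling from the prior (Handschin and Mayne, 1969). The use of positions as parallel processors follows Sanford et al. (2024).

For a fixed latent path, let $\lambda_t$ be the likelihood ratio of $Z_1,\dots,Z_t$ with respect to $\mathsf P_0$. By (9), uniformly over paths and for $j\le t$,

$$\|\lambda_t^{\pm1}\|_{L^4(\mathsf P_0)}=O(1),\qquad\|\lambda_t-\lambda_j\|_{L^4(\mathsf P_0)}=O\big(\sqrt{(t-j)/T}\big).\tag{16}$$

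Draw independent latent paths $h^1,\dots,h^T$, and store $h^j$ in the encoding of position $j$. With probability at least $1-1/T$, all of them have at most $r$ changes. Replace any exceptional path by the zero path. Let $\lambda^j$ be the likelihood ratio of path $j$ at time $j$. Take $\Lambda$ to be a large multiple of $r\log T$.

**Layer 1.** Use the binary digits of $s-1$, written as $\pm1$, as the key. A query equal to $\Lambda$ times a prescribed list of leading digits, and zero elsewhere, selects a dyadic interval. The score gap is at least $2\Lambda$.

The intervals of $[1,j]$ on which path $j$ is constant split into $O(r\log T)$ dyadic intervals. Position $j$ reads the token counts on each of them, and computes $\log\lambda^j$ as a linear combination. It clips the result to $[-\Lambda/4,\Lambda/4]$. By (16), clipping occurs at some position with probability $O(1/T)$.

**Layer 2.** Let $n$ be a power of two comparable to $\sqrt{T/r}$. A position $t\ge n$ selects the last completed dyadic interval $\mathcal I$ of length $n$. The remaining key coordinate adds $\log\lambda^j$ to the score, and the value is $h^j_j$. Up to an error $O(1/T)$, the head returns

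$$\hat h_t=\frac{\hat{\mathsf N}}{\hat{\mathsf D}},\qquad(\hat{\mathsf D},\hat{\mathsf N})=\frac1n\sum_{j\in\mathcal I}\lambda^j\,(1,h_j^j).$$

The output logits are $\hat h_t^\top e(z)/\sqrt T$, with $\hat h_t=0$ for $t<n$.

**Error.** Let $(\mathsf D,\mathsf N)$ be the average of $\lambda_t(1,h_t)$ over the latent path. Then $\mathsf D$ is the likelihood ratio of the tokens, and $\mathsf N/\mathsf D$ is the posterior mean of $h_t$. Put

$$\varpi_t=\max_{j\in\mathcal I}\mathsf E|h_t-h_j|.$$

The Minkowski and Marcinkiewicz–Zygmund inequalities, with (16), give

$$\big\|(\hat{\mathsf D},\hat{\mathsf N})-(\mathsf D,\mathsf N)\big\|_{L^4}=O\big(n^{-1/2}+\sqrt{n/T}+\varpi_t\big),$$

where the norm is over $\mathsf P_0$ and the sampled paths. Moreover,

$$\Big|\frac{\hat{\mathsf N}}{\hat{\mathsf D}}-\frac{\mathsf N}{\mathsf D}\Big|\le\frac{|\hat{\mathsf N}-\mathsf N|+\bar h\,|\hat{\mathsf D}-\mathsf D|}{\mathsf D}.$$

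Jensen's inequality gives $\mathsf E_0\mathsf D^{-2}=O(1)$. By Cauchy–Schwarz, the mean squared error under the true law is therefore $O(1/n+n/T+\varpi_t^2)$.

A change of the path affects at most $2n$ values of $t$, so $\sum_t\varpi_t^2=O(rn)$. The bound (11) does not use the Markov property. It gives an average regret of $O(1/n+rn/T)=O(\sqrt{r/T})$. Fix sample paths that attain this bound. ∎
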